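# One Fractional Vertex Makes the M-Best LP Problem NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

The $M$ best vertices of a linear program with $n$ variables and $m$ constraints can be listed with $O(nM)$ LP calls when every vertex is a 0/1 vector. For general polytopes, the facet guessing algorithm of Lindgren, Dimakis, and Klivans uses $O(m^{M-1})$ calls. We show that this jump happens at the first fractional vertex. For polytopes in the unit cube with *at most one* vertex outside $\{0,1\}^n$, the problem is NP-hard under randomized reductions. Under the randomized Strong Exponential Time Hypothesis, it has no $m^{M-1-\varepsilon}\mathrm{poly}(n)$ algorithm for any fixed $M\ge3$ and $\varepsilon>0$.

The construction gives two more sharp limits. For polytopes in the unit cube whose vertices are multiples of $1/q$, with $q\geq 2$ fixed and nonnegative costs, the polynomial-time approximation threshold for $M=O(\log n)$ is exactly $q$, unless FPT = W[2]. Also, the algorithm of Lindgren et al. for finding the best integral vertex among the top $\mathrm{poly}(n)$ cannot be extended from $[0,1]^n$ to $[0,1+\eta]^n$ for any $\eta>0$, unless P = NP.

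## 1 Introduction

Sort the vertices of a polytope $P$ by a linear cost, and ask for the first $M$ entries of the list. This is the M-best LP problem. It arises, for example, when several good solutions are wanted from an LP relaxation of MAP inference [6].

The two known algorithms are far apart. If all vertices are 0/1 vectors, Lawler's partitioning method [9] needs $O(nM)$ linear programs (see also [1]). For a general polytope with $m$ constraints, Lindgren, Dimakis, and Klivans [10], building on [4, 1], guess $M-1$ facets and solve $O(m^{M-1})$ linear programs. They leave open whether a super-constant number of vertices, such as $M=O(\log n)$, can be found in polynomial time.

Their paper also suggests a middle ground. Inside the unit cube, the best *integral* vertices can be found in polynomial time when they lie among the top $\mathrm{poly}(n)$ vertices. Since a few fractional vertices are easy to skip, one might expect that they are also easy to list. We show that even a single one is not.

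**Our results:** All polytopes are given by explicit lists of inequalities.

**Hardness Results:** Our main result, Theorem 2, concerns polytopes in $[0,1]^n$ with at most one fractional vertex in the entire polytope. On this class the M-best LP problem is NP-hard under randomized reductions. No computable, unbounded growth rate of $M$ can be handled in polynomial time, unless W[2] has randomized fixed-parameter algorithms. Under that assumption, this answers the question of [10] in the negative. Under randomized SETH, for fixed $M\ge3$, the exponent of $m$ in the running time is at least $M-1$. This matches the number of linear programs solved by facet guessing.

Theorem 6 shows that the unit cube is essential for skipping fractional vertices. In $[0,1+\eta]^n$, finding the best integral vertex is NP-hard even if only $n^\varepsilon$ fractional vertices are as good and every integer point is a vertex.

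**Upper Bounds:** Suppose that the vertices lie in $\{0,1/q,\dots,1\}^n$ for a fixed $q$ and that costs are nonnegative. For every fixed $\alpha>q$ we give an $\alpha$-approximation. It runs in polynomial time for $M=O(\log n)$ and in quasi-polynomial time for $M=\mathrm{poly}(n)$. Every factor below $q$ is NP-hard and W[2]-hard (Theorem 5).

The closest earlier work shows that the M-best LP problem is NP-hard for $M=O(n)$ [1], and NP-hard to approximate for $M=n^\varepsilon$ [10, 11]. These results build on the negative cycle polyhedra of Khachiyan et al. [8] and Boros et al. [3]. We borrow their plan of hiding a vertex behind a short list of obvious ones. Those polyhedra are unbounded, and truncating them as in [1] can create exponentially many vertices outside $\{0,1\}^n$. Our main task is to close up the polytope without creating any.

Papadimitriou and Yannakakis [12] showed that it is NP-hard to decide whether a polytope has a fractional vertex. For the M-best problem, that vertex must in addition be near the top of the list.

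## 2 Definitions and Setup

We write $n$ for the number of variables, $m$ for the number of constraints, and $x(S)=\sum_{e\in S}x_e$. A vertex is *fractional* if some coordinate is not an integer. A polytope is *$1/q$-integral* if its vertices lie in $\{0,1/q,\dots,1\}^n$.

**Definition.** Given a polytope $P$ with at least $M$ vertices and a cost vector $c$, the *M-best LP problem* asks for $M$ distinct vertices of minimum total cost. When $c^Tx\ge0$ on $P$, an *$\alpha$-approximation* is a set of $M$ distinct vertices whose total cost is at most $\alpha$ times the minimum.

The Strong Exponential Time Hypothesis (SETH) [7] states that for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $r$ variables cannot be solved in time $O(2^{(1-\delta)r})$. Randomized SETH makes the same claim for bounded-error algorithms. We also use that Dominating Set, parameterized by solution size, is W[2]-complete [5]. To *pad* a linear program is to add coordinates that are fixed to zero.

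Our main reductions start from the following problem.

**Definition.** A *covering instance* consists of nonempty families $\mathcal S_1,\dots,\mathcal S_k$ of subsets of $[d]$, where $d\geq1$. A *cover* is a tuple $(S_1,\dots,S_k)$ with $S_j\in\mathcal S_j$ and $\bigcup_jS_j=[d]$.

The next lemma records two standard tools: variable splitting, as used by Pătraşcu and Williams [13], and the isolation method of Valiant and Vazirani [16].

**Lemma 1.**

*(a) A CNF formula with $r\ge k$ variables and $d$ clauses yields a covering instance on $[d]$ with $k$ families of size at most $2^{\lceil r/k\rceil}$. It has a cover if and only if the formula is satisfiable, and it has no more covers than the formula has satisfying assignments.*

*(b) Suppose all $k$ families have size at most $2^\ell$. A randomized procedure adds at most $2^{k-1}(k\ell+2)$ elements and creates no new cover. If a cover existed, then with probability at least $1/(8(k\ell+1))$ exactly one remains.*

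*Proof.* (a) Split the variables evenly into $k$ groups. For each assignment to group $j$, put the set of clauses it satisfies in $\mathcal S_j$.

(b) Label the sets in each family by distinct vectors of $\mathbb F_2^\ell$, so that a tuple is a vector $u=(u_1,\dots,u_k)$. Choose $\sigma\in\{2,\dots,k\ell+2\}$ uniformly, and choose $\sigma$ independent uniform affine equations in $u$. If there are $N\ge1$ covers, some value of $\sigma$ has $1/4\le N2^{-\sigma}\le1/2$. For that value, pairwise independence shows that exactly one cover satisfies all the equations with probability at least $N2^{-\sigma}(1-N2^{-\sigma})\ge1/8$.

To enforce an equation $\sum_j\phi_j(u_j)=\gamma$, add an element for each $\pi\in\mathbb F_2^k$ with $\sum_j\pi_j\ne\gamma$. Put it in the set of $\mathcal S_j$ labeled $u_j$ exactly when $\phi_j(u_j)\ne\pi_j$. A tuple covers all these elements if and only if it satisfies the equation. ∎

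## 3 M-Best LP with One Fractional Vertex

**Theorem 2.** *Restrict the M-best LP problem to polytopes in $[0,1]^n$ with at most one fractional vertex. Fix $\varepsilon>0$, and allow bounded-error randomized algorithms.*

*(a) There is no polynomial-time algorithm for $M\le n^\varepsilon$, unless NP = RP.*

*(b) For every fixed $M\ge3$, there is no algorithm with running time $m^{M-1-\varepsilon}\mathrm{poly}(n)$, unless randomized SETH fails.*

*(c) For every computable, nondecreasing, unbounded $g$, there is no polynomial-time algorithm for $M\le g(n)$, unless every problem in W[2] has a randomized fixed-parameter algorithm.*

*All three statements also hold for $\alpha$-approximation with $\alpha<2$. They hold even if the fractional vertex lies in $\{0,1/2\}^n$, the cost is a single coordinate, and the constraints have integer coefficients of absolute value at most $n$.*

We first describe the polytope in a general form that will also serve in Sections 4 and 5. Theorem 2 uses $q=2$.

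Fix an integer $q\ge2$ and a polytope $Q=\{x\in[0,1]^E:Gx\ge b\}$. Partition $E$ into nonempty blocks $B_1,\dots,B_k$, and give each block a nonempty list $A_j\subseteq\{0,1\}^{B_j}$. Call $x\in Q$ a *solution* if its restriction $x_{B_j}$ belongs to $A_j$ for every $j$.

The variables are $z\in\mathbb R^E$ and $w=(w_1,\dots,w_k)$. We use the abbreviations

$$t=w_k,\qquad w_0=\frac{1-t}{q-1},\qquad y_j=w_j-w_{j-1}\quad(1\le j\le k),$$

$$D_{j,a}(z,t)=\sum_{e\in B_j:\,a_e=0}z_e+\sum_{e\in B_j:\,a_e=1}(t-z_e).$$

The cost is $t$, and the polytope $P$ is defined by

$$0\le z_e\le t\quad(e\in E),\qquad Gz\ge tb,\tag{1}$$

$$y_j\le D_{j,a}(z,t)\qquad(j\in[k],\ a\in A_j),\tag{2}$$

$$y(I)\le t\qquad(I\subseteq[k]\text{ a nonempty interval}).\tag{3}$$

For $t>0$, constraint (1) says that $x=z/t$ lies in $Q$, and then $D_{j,a}(z,t)=t\|x_{B_j}-a\|_1$. This linear expression for distance is the one used in canonical cuts [2].

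Think of $w_0,\dots,w_k$ as a walk that may rise at step $j$ only as far as $x_{B_j}$ is from its list, scaled by $t$. Once $t$ exceeds $1/q$, the walk must rise overall. The ray through a solution therefore stops at $t=1/q$, and this creates a vertex.

**Lemma 3.** *The polytope $P$ lies in the unit cube, and the following hold.*

*(a) It has exactly $k$ vertices with $t=0$. Their coordinates lie in $\{0,1/(q-1)\}$.*

*(b) For each solution $x$, the point $p_x=(x/q,\mathbf 1/q)$ is a vertex.*

*(c) At a vertex with $0<t<1$, no constraint (3) is tight, and each block $j$ has a tight constraint (2), say for $a^j\in A_j$. With $x=z/t$,*

$$\sum_{j=1}^k\|x_{B_j}-a^j\|_1=\frac{t-w_0}{t}<1.\tag{4}$$

*In particular $t\ge1/q$. If $t=1/q$, then $x$ is a solution and the vertex is $p_x$.*

*Proof.* By (1), $t\ge0$. Constraint (3) for $I=\{i+1,\dots,k\}$ gives $w_i\ge0$, and the case $i=0$ gives $t\le1$. For $I=\{1,\dots,i\}$ it gives $w_i\le w_0+t\le1$. So $P$ lies in the unit cube.

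(a) On the face $t=0$, the constraints reduce to $z=0$ and

$$\frac1{q-1}=w_0\ge w_1\ge\dots\ge w_k=0.$$

This is a simplex with vertices $v^1,\dots,v^k$, where $v^h$ has $y_h=-1/(q-1)$ and $y_j=0$ for $j\ne h$.

(b) At $p_x$ we have $w_0=1/q$ and $y=0$, so $p_x$ is feasible. The tight bounds in (1), read as equations, force $z=tx$. The tight constraints (2) with $a=x_{B_j}$ then force $y=0$. Hence $w_0=w_1=\dots=w_k=t$, so $t=1/q$. Thus the tight constraints determine $p_x$.

(c) Let $p$ be such a vertex. Say that a constraint *involves* $h$ if it is a constraint (2) with $j=h$, or a constraint (3) with $h\in I$. Every constraint that does not involve $h$ is tight at $v^h$. The constraints tight at $p$ determine $p$, and $p\ne v^h$. So for every $h$, some constraint tight at $p$ involves $h$.

Call an interval $I$ *full* if $y(I)=t$ at $p$. Suppose that a full interval exists, and take an inclusion-maximal one, $I$. Since $y([k])=t-w_0<t$, there is an $h\in[k]\setminus I$ adjacent to $I$. Consider a tight constraint involving $h$.

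- If it has type (2), then $y_h\ge0$, so $y(I\cup\{h\})\ge t$.
- If it has type (3), then $h$ lies in a full interval $J$. The union $I\cup J$ is an interval, and $I\cap J$ is an interval or empty. So $y(I\cup J)=2t-y(I\cap J)\ge t$.

In both cases (3) shows that a larger interval is full, which is a contradiction. Hence no constraint (3) is tight, and every block has a tight constraint (2).

Summing one such constraint per block gives (4). The sum is nonnegative, so $t\ge w_0$, which means $t\ge1/q$. Equality forces $x_{B_j}=a^j$ for all $j$ and $y=0$. ∎

It remains to choose $Q$ and the lists so that all other vertices are integral. Given a covering instance, take three variables for each pair of a family and an element:

$$E=[k]\times[d]\times[3],\qquad B_j=\{j\}\times[d]\times[3],\qquad C_i=[k]\times\{i\}\times[3].$$

Let

$$Q=\{x\in[0,1]^E:\ x(C_i)\ge1\text{ for all }i\in[d]\}.$$

For each $S\in\mathcal S_j$, put in $A_j$ the vector $a^S$ with $a^S_{(j,i,\rho)}=1$ if and only if $i\in S$. Solutions now correspond bijectively to covers. We have $n=3kd+k$ and $m=\sum_j|\mathcal S_j|+O(n^2)$.

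The three copies serve two purposes. They keep the vectors in a list far apart. They also make a covering constraint slack whenever some block is close to a set containing its element.

**Lemma 4.** *For this choice of $Q$ and lists, every vertex of $P$ other than the $v^h$ and the $p_x$ is a 0/1 vector with $t=1$.*

*Proof.* Consider a vertex with $t>0$, and let $x=z/t$. If (2) is tight for $(j,a)$, then (3) gives

$$\|x_{B_j}-a\|_1=y_j/t\le1.\tag{5}$$

Distinct vectors in $A_j$ are at distance at least 3. So each block has at most one tight constraint (2).

*Case $t<1$.* The tight constraints (1) are homogeneous equations in $(z,t)$. Their solution space has dimension $f+1$, where $f$ is the dimension of the smallest face of $Q$ containing $x$. There are $k-1$ further variables $w_1,\dots,w_{k-1}$ and, by Lemma 3(c), exactly $k$ further tight constraints. At a vertex we must have $(f+1)+(k-1)\le k$, so $x$ is a vertex of $Q$.

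The sets $C_i$ are disjoint, so $Q$ is a product of polytopes of the form $\{u\in[0,1]^{C_i}:u(C_i)\ge1\}$. These have 0/1 vertices. The left side of (4) is therefore a nonnegative integer smaller than 1. It is zero, so $t=1/q$ and the vertex is $p_x$.

*Case $t=1$.* On this face $w_0=0$, $w_k=1$ and $z=x$, and (3) is equivalent to the bounds $0\le w_j\le1$. The vertex is determined by tight 0/1 bounds together with tight equations of two kinds:

$$D_{j,a}(z,1)+w_{j-1}-w_j=0\quad\text{(at most one for each block }j),$$

$$-z(C_i)=-1.$$

We examine the columns of these equations. For $1\le j<k$, the variable $w_j$ can occur only in the equation of block $j$, with coefficient $-1$, and in that of block $j+1$, with coefficient $+1$.

The variable $z_{(j,i,\rho)}$ can occur only in the equation of block $j$, with coefficient $\pm1$, and in that of $C_i$, with coefficient $-1$. Suppose both equations are present, and let the first belong to $a^S$. If $i\in S$, then (5) gives

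$$z(C_i)\ge z_{(j,i,1)}+z_{(j,i,2)}+z_{(j,i,3)}\ge2,$$

which contradicts $z(C_i)=1$. So $i\notin S$, and the coefficient in the block equation is $+1$.

Every column thus has at most one $+1$, at most one $-1$, and zeros elsewhere. Such a matrix is totally unimodular, and it remains so when unit rows are added for the bounds [15, Chapter 19]. All constant terms are integers, so the vertex is integral. ∎

*Proof of Theorem 2.* Take $q=2$ and $M=k+1$. By Lemmas 3 and 4, the complete list of vertices of $P$ is as follows.

| Cost | Vertices | Coordinates |
|---|---|---|
| $0$ | $v^1,\dots,v^k$ | $\{0,1\}$ |
| $1/2$ | one for each cover | $\{0,1/2\}$ |
| $1$ | all others | $\{0,1\}$ |

The coefficients of (1)–(3) are integers of absolute value at most $n$. If there is exactly one cover, then $P$ has exactly one fractional vertex, and the optimal total cost is $1/2$. Any $k+1$ distinct vertices of total cost below 1 include that vertex, and so reveal the cover.

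In each reduction below, we run the assumed algorithm for its allotted time and accept only if its output reveals a cover. Inputs that violate the promise therefore cannot cause a false acceptance.

(a) Unambiguous SAT is satisfiability under the promise of at most one satisfying assignment. It has no randomized polynomial-time algorithm unless NP = RP [16]. Apply Lemma 1(a) with $k=r$, construct $P$, and pad until $M\le n^\varepsilon$.

(b) We may assume $\varepsilon\le1$. Given a $\kappa$-CNF formula on $r$ variables, apply Lemma 1(a) with $k=M-1$ and then Lemma 1(b). This gives $n=\mathrm{poly}(r)$ and $m\le2^{r/k}\mathrm{poly}(r)$. Constructing and solving the instance takes time $2^{(1-\varepsilon/k)r}\mathrm{poly}(r)$, and $O(r)$ repetitions give constant success probability. The saving $\varepsilon/k$ does not depend on $\kappa$, which contradicts randomized SETH.

(c) Given a graph and $k$, let each $\mathcal S_j$ be the family of closed neighborhoods. A cover exists if and only if there is a dominating set of size at most $k$. Apply Lemma 1(b), construct $P$, and pad until $g(n)\ge k+1$. The resulting size is at most a computable function of $k$ times a polynomial in the size of the graph. Repetition gives a randomized fixed-parameter algorithm for Dominating Set. ∎

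The randomization in (a) is that of the Valiant–Vazirani theorem, and it cannot be removed without also derandomizing that theorem's conclusion. Our reduction from Unambiguous SAT is deterministic. Conversely, a lone fractional vertex, written in lowest terms, is a unique witness that can be checked in polynomial time. A polynomial-time algorithm for Unambiguous SAT would find it bit by bit, and the best integral vertices can be listed by [10, Corollary 3]. So M-best LP with at most one fractional vertex in the unit cube is solvable in polynomial time if and only if Unambiguous SAT is.

## 4 Approximating the M-best vertices

The factor 2 in Theorem 2 is the denominator of the hidden vertex. We now show that the denominator determines the approximation threshold.

Let $P$ be $1/q$-integral, with $c^Tx\ge0$ on $P$. A *prefix* is a vector $\pi\in\{0,1/q,\dots,1\}^i$ with $0\le i\le n$. Define

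$$\gamma(\pi)=\min\{c^Tx:x\in P,\ (x_1,\dots,x_i)=\pi\}.$$

---

**Algorithm 1** Prefix Branching

Input: the LP; a proper subset $X$ of its vertices; a factor $\alpha>q$

1. Initialize a queue with the empty prefix.
2. Remove a prefix $\pi$ with smallest $\gamma(\pi)$, and find a point $p$ attaining this value.
3. Write $p=\sum_v\lambda_vv$ as a convex combination of vertices of $P$, with positive weights.
4. If one of these vertices has $v\notin X$ and $c^Tv\le\alpha\gamma(\pi)$, return it.
5. Otherwise, add all feasible one-coordinate extensions of $\pi$ to the queue, and go to step 2.

---

Step 3 is a Carathéodory decomposition and takes polynomial time [15]. It is needed because, unlike in the coordinate branching of [10], fixing a fractional value need not give a face of $P$. The algorithm is fast because a prefix can fail in step 4 only when it is close to the convex hull of $X$.

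**Theorem 5.** *Fix an integer $q\ge2$. Consider $1/q$-integral polytopes with costs that are nonnegative on the polytope.*

*(a) For every fixed rational $\alpha>q$, an $\alpha$-approximation can be found in time $\binom{M+s}{s}$ times a polynomial in $M$ and the input size, where $s=O(\log n)$. This is polynomial for $M=O(\log n)$ and quasi-polynomial for $M=\mathrm{poly}(n)$.*

*(b) For every $\alpha<q$ and $\varepsilon>0$, finding an $\alpha$-approximation is NP-hard for $M\le n^\varepsilon$. For $g$ as in Theorem 2(c), it cannot be done in polynomial time for $M\le g(n)$, unless FPT = W[2].*

*Proof.* (a) Let $v^*$ be a cheapest vertex outside $X$. Until the algorithm returns, the queue contains a prefix of $v^*$ at the start of every iteration, since the full vector $v^*$ would succeed in step 4. Thus every removed prefix has $\gamma(\pi)\le c^Tv^*$, and the returned vertex costs at most $\alpha c^Tv^*$. Start from $X=\emptyset$ and call the algorithm $M$ times, adding each output to $X$. The $j$-th output costs at most $\alpha$ times as much as the $j$-th best vertex.

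We now count the prefixes that fail in step 4 during one call. For such a prefix, let

$$\beta=\sum_{v\notin X}\lambda_v,\qquad u_\pi=\sum_{v\in X}\lambda_vv.$$

If $\beta>0$, then nonnegativity of the costs gives $\gamma(\pi)>\beta\alpha\gamma(\pi)$. So in all cases $\beta<1/\alpha$, and every coordinate of $p-u_\pi$ lies in $[0,1/\alpha)$. Distinct prefixes of the same length differ by at least $1/q$ in some coordinate. If both fail, it follows that

$$\|u_\pi-u_{\pi'}\|_\infty>\delta:=\frac1q-\frac1\alpha.\tag{6}$$

We apply Maurey's sampling argument [14]. Each $u_\pi$ is the mean of a distribution on $X\cup\{0\}$. Draw $s=\lfloor2\delta^{-2}\ln(2n)\rfloor+1$ independent samples from it. By Hoeffding's inequality, their average is farther than $\delta/2$ from $u_\pi$ in some coordinate with probability at most $2ne^{-s\delta^2/2}<1$.

So some multiset of $s$ elements of $X\cup\{0\}$ has its average within $\delta/2$ of $u_\pi$. By (6), different failed prefixes of the same length receive different multisets. At most $(n+1)\binom{M+s}{s}$ prefixes therefore fail, and each takes polynomial time. Finally, $\binom{M+s}{s}\le\min\{2^{M+s},(M+1)^s\}$.

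(b) Construct $P$ from a covering instance, using the given $q$. Apply the invertible linear map that fixes $z$ and sends

$$w_j\longmapsto\frac{(q-1)w_j+t}{q}\qquad(1\le j\le k).$$

This map fixes $t$. By Lemmas 3 and 4, the new $w$-coordinates lie in $\{0,1/q\}$ at each $v^h$, equal $1/q$ at each $p_x$, and lie in $\{1/q,1\}$ at all other vertices. So the image is $1/q$-integral.

The three kinds of vertices cost $0$, $1/q$ and $1$. With $M=k+1$, an approximation with factor below $q$ reveals a cover whenever one exists. The reductions for Theorem 2(a) and (c) now apply, starting from ordinary SAT and Dominating Set and with no isolation step. ∎

The reduction in (b) remains polynomial when $q$ has $\mathrm{poly}(n)$ bits. So, unless FPT = W[2], the factor $2^{n^c}$ inapproximability of [10, Theorem 1] for general polytopes already holds for $M\le g(n)$.

## 5 Finding the best integral vertices outside the unit cube

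Doubling the polytopes of Theorem 2 gives polytopes in $[0,2]^n$ with no fractional vertices at all. Under the same assumptions, the algorithm for the $M$ best integral vertices in [10, Corollary 3] therefore does not extend to $[0,2]^n$.

For the single best integral vertex, [10, Theorem 2] uses $O(M)$ linear programs when that vertex is among the top $M$. One might credit this to the fact that every integer point of a polytope in the unit cube is a vertex. The next theorem keeps that property and enlarges the cube by an arbitrarily small amount.

**Theorem 6.** *Fix $\varepsilon>0$ and a rational $\eta\in(0,1)$. Consider polytopes in $[0,1+\eta]^n$ that contain an integer point and in which every integer point is a vertex. Suppose that at most $M-1$ fractional vertices cost no more than the best integral vertex.*

*Finding a best integral vertex is NP-hard for $M\le n^\varepsilon$. For every fixed $M\ge3$, it cannot be done in time $m^{M-1-\varepsilon}\mathrm{poly}(n)$, unless SETH fails.*

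*Proof.* Given a CNF formula on $r$ variables, let $Q\subseteq[0,1]^r$ be its usual relaxation, in which the literals of each clause sum to at least 1. Split the variables evenly into $k=M-1$ blocks, and let $A_j=\{0,1\}^{B_j}$. The solutions are exactly the satisfying assignments.

Construct $P$ with $q=2$, add the constraint $t\le(1+\eta)/2$, and apply the invertible affine map

$$(z,w)\longmapsto\bigl(2z,\ \mathbf 1+\eta(2w-\mathbf 1)\bigr).$$

The image lies in $[0,1+\eta]^n$. Take its last coordinate, which increases with $t$, as the cost.

The last $k$ coordinates lie in $[1-\eta,1+\eta]$. An integer point must therefore come from $w=\mathbf 1/2$ and $2z\in Q\cap\{0,1\}^r$. So the integer points are exactly the images of the points $p_x$ for satisfying assignments $x$. They are vertices by Lemma 3(b).

The added constraint creates no vertex with $t\le1/2$. By Lemma 3, the only other vertices with $t\le1/2$ are $v^1,\dots,v^k$. Hence a satisfiable formula gives an instance with the stated properties, and any integral vertex reveals a satisfying assignment. As before, we limit the running time and check the output.

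Taking $k=r$ and padding proves NP-hardness. For fixed $k$ and a $\kappa$-CNF formula, we have $n=r+k$ and $m\le2^{r/k}\mathrm{poly}(r)$. Time $m^{k-\varepsilon}\mathrm{poly}(n)$ would then contradict SETH, as in Theorem 2(b). ∎

The $M$ best vertices of such an instance include a best integral vertex, so facet guessing solves it with $O(m^{M-1})$ linear programs. Under SETH, any enlargement of the unit cube thus takes us from the $O(M)$ calls of coordinate branching back to the exponent of facet guessing.
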